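# Sharp Limits of the Dynamic Alternating Direction Method of Multipliers: Growing Proximal Parameters and Hölder Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines the dynamic linearized alternating direction method of multipliers of Cohen, Hallak and Teboulle. Its bounded runs converge on semialgebraic problems with locally Lipschitz gradients, provided that the proximal parameters $\sigma_k$ pass a descent test and stay bounded. We ask how far the bound on $\sigma_k$ and the Lipschitz condition can be relaxed when the other hypotheses are kept. If the problem has Łojasiewicz exponent $\tau\in(1/2,1)$ along a bounded run, we prove convergence to a critical point whenever $\sigma_k=O(k^\alpha)$ with $\alpha<2(1-\tau)$. For every rational $\tau$, this fails at $\alpha=2(1-\tau)$. Growth slower than every power of $k$ always suffices. In contrast, for each $\alpha>0$ there is a bounded nonconvergent run with nondecreasing $\sigma_k=O(k^\alpha)$, linear constraints, and an objective that is polynomial around the iterates. Finally, for every $\gamma<1$ we construct a semialgebraic problem, with a nonconvex indicator term and one gradient that is only locally $\gamma$-Hölder, on which the method's own backtracking procedure generates a bounded nonconvergent run for every admissible choice of its initial trial values.

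**Keywords** Augmented Lagrangian methods · Nonconvex optimization · Łojasiewicz exponent · Backtracking · Counterexamples

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

The Kurdyka–Łojasiewicz (KL) inequality has become the standard route to convergence of the whole sequence of iterates in nonconvex optimization. It applies to descent and alternating schemes [1,2,5] and, through suitable Lyapunov functions, to Lagrangian methods [6,7,12].

Cohen, Hallak and Teboulle [8] took this route for problems with nonlinear equality constraints. Their *dynamic linearized alternating direction method of multipliers* (DAM) needs only locally Lipschitz gradients in its first block. The proximal parameter $\sigma_k$ of that block may come from any rule, as long as it passes a descent test and stays bounded. They also give a backtracking procedure for which local Lipschitz continuity supplies the bound.

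For a single block, these conditions can be weakened considerably. The descent argument of Absil, Mahony and Andrews [1] uses no Lipschitz constant. Jia, Kanzow and Mehlitz [11] treat the proximal gradient method with a locally Lipschitz gradient and no a priori bound on the parameters. Frankel, Garrigos and Peypouquet [10] allow unbounded parameters. Their analysis also covers several blocks, but it requires the largest parameter of one iteration to be at most a constant times the smallest parameter of the next. The second block of DAM has a fixed parameter, so such a condition would again bound $\sigma_k$. The parameters are also bounded in the variable metric method of [7] and in the recent extension of DAM in [9]. To our knowledge, it has not been determined whether the bound is needed.

We give a sharp answer in terms of power growth. Consider bounded runs that pass the descent test, on semialgebraic problems satisfying the hypotheses of [8]. The first block always has finite length. The whole run converges to a critical point if $\sigma_k=O(k^\alpha)$ with $\alpha<2(1-\tau)$, where $\tau\in(1/2,1)$ is a Łojasiewicz exponent along the run. Our main construction shows that this threshold is exact for every rational $\tau$. It also shows that no power of $k$ is admissible for all problems, even with nondecreasing parameters and data that are polynomial around the iterates. We then show that, for nonconvex $f$, the backtracking procedure of [8] can itself generate such parameters when "locally Lipschitz" is replaced by "locally Hölder" with any exponent below one.

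Nonconvergent bounded sequences are known for other schemes. These include alternating minimization on smooth convex functions built by interpolation [4], the subgradient method on a path-differentiable function [14], and a variable smoothing method with a linearly growing proximal parameter [16]. Our examples are explicit and semialgebraic, and they use a different mechanism. It borrows the idea of a *flashing ratchet* from statistical physics [13], where switching between potentials produces a steady drift.

Sections 2 and 3 recall the model and the method. Section 4 proves convergence with unbounded parameters, and Sect. 5 proves sharpness. Section 6 treats backtracking under Hölder data, Sect. 7 draws a consequence for the proximal gradient method, and Sect. 8 concludes. One technical proof is placed in Appendix A.

*Notation.* We write $\partial$ for the limiting subdifferential [15] and $\Delta u^k:=u^k-u^{k-1}$, and likewise for other sequences. The letters $c,C$ denote positive constants that do not depend on $k$ and may change from line to line. The relation $A\asymp B$ means $cB\le A\le CB$.

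## 2 Problem Formulation and Preliminaries

The model of [8] is

$$\min_{u\in\mathbb R^n,\,v\in\mathbb R^m}\{f(u)+g(u)+h(v):\ F(u)=Gv\},\tag{M}$$

where

- $f$ is proper, lower semicontinuous (lsc) and bounded below;
- $g:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^q$ are $C^1$ with locally Lipschitz derivatives;
- $h:\mathbb R^m\to\mathbb R$ has an $L_h$-Lipschitz gradient, with $L_h>0$;
- $G\in\mathbb R^{q\times m}$ has full row rank.

These assumptions hold throughout, except that Sect. 6 weakens the one on $\nabla g$. We call (M) *semialgebraic* if $f,g,h,F$ are. For $\rho>0$, set

$$\varphi(u,v,y):=g(u)+\langle y,F(u)-Gv\rangle+\tfrac\rho2\|F(u)-Gv\|^2,\qquad \mathcal L_\rho:=f+h+\varphi .$$

A triple $(u,v,y)$ is *critical* if

$$0\in\partial f(u)+\nabla g(u)+\nabla F(u)^Ty,\qquad \nabla h(v)=G^Ty,\qquad F(u)=Gv.$$

To attach an exponent to the problem, we eliminate the constraint. With $G^\dagger:=G^T(GG^T)^{-1}$ and $\Pi:=I-G^\dagger G$, let

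$$\Psi(u,v):=f(u)+g(u)+h\big(G^\dagger F(u)+\Pi v\big).$$

**Definition 2.1** (Exponent) Problem (M) has exponent $\tau\in(1/2,1)$ on a set $B$ if, for every $\ell\in\mathbb R$, there are $c,\epsilon>0$ such that

$$\operatorname{dist}(0,\partial\Psi(u,v))\ge c\,(\Psi(u,v)-\ell)^\tau\quad\text{whenever }(u,v)\in B,\ \ \ell<\Psi(u,v)<\ell+\epsilon.\tag{2.1}$$

It has exponent $\tau$ *along a run* $\{(u^k,v^k,y^k)\}$ if this holds on a neighborhood of the closure of $\{(u^k,v^k)\}$.

We use the following form of the nonsmooth KL inequality [3, Sect. 4]. The power comes from the Puiseux expansion of the semialgebraic desingularizing function.

**Lemma 2.1** *(Semialgebraic KL inequality) If $\Psi$ is proper, lsc and semialgebraic, $B$ is bounded and $\ell\in\mathbb R$, then (2.1) holds for some $\tau\in(1/2,1)$ and $c,\epsilon>0$.*

## 3 The Method and Its Proximal Parameter

As in [8, Theorem 4.2], we always take

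$$\rho=\frac{4\eta L_h}{\lambda_{\min}(GG^T)},\qquad\theta=\frac{(\eta-1)L_h}{2},\qquad\eta>2+\sqrt5.\tag{3.1}$$

**Algorithm 1 (DAM).** Given $\omega^k=(u^k,v^k,y^k)$, choose $\sigma_{k+1}>0$ and compute

$$u^{k+1}\in\operatorname{argmin}_u\Big\{f(u)+\langle\nabla_u\varphi(\omega^k),u\rangle+\tfrac{\sigma_{k+1}}2\|u-u^k\|^2\Big\},\tag{3.2}$$

$$v^{k+1}=\operatorname{argmin}_v\Big\{\varphi(u^{k+1},v,y^k)+\langle\nabla h(v^k),v\rangle+\tfrac\theta2\|v-v^k\|^2\Big\},\tag{3.3}$$

$$y^{k+1}=y^k+\rho\,(F(u^{k+1})-Gv^{k+1}).\tag{3.4}$$

For a fixed $\nu>0$, a pair $(u^+,\sigma)$ *passes the descent test* at iteration $k$ if

$$\varphi(u^+,v^k,y^k)-\varphi(\omega^k)-\langle\nabla_u\varphi(\omega^k),u^+-u^k\rangle\le\tfrac{\sigma-\nu}2\|u^+-u^k\|^2.\tag{3.5}$$

**Assumption A** For every $k\ge1$, the pair $(u^{k+1},\sigma_{k+1})$ passes the descent test.

**Assumption B** The sequence $\{\sigma_k\}$ is bounded.

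Theorem 4.2(ii) of [8] states that, under both assumptions, a bounded run on a semialgebraic problem has finite length and converges to a critical point. The following procedure enforces Assumption A.

**Algorithm 2 (Backtracking [8]).** Fix $\nu>0$, $\mu>1$ and $\sigma_0>0$. At iteration $k$, start from any trial value $\sigma\in[\sigma_0,\sigma_k]$. Compute a trial point $u^+$ from (3.2) with parameter $\sigma$. If (3.5) fails, replace $\sigma$ by $\mu\sigma$ and repeat. Otherwise, return $(u^{k+1},\sigma_{k+1})=(u^+,\sigma)$.

By [8, Lemma 5.2], this procedure also yields Assumption B when the iterates and the trial points are bounded.

## 4 Convergence Analysis with an Unbounded Proximal Parameter

In this section, Assumption A holds and $\{\omega^k\}$ is bounded. Assumption B is not imposed.

### 4.1 Preliminaries

We take three relations from [8, Lemma 4.5, (4.12) and (4.17)]. None involves $\sigma_k$. The first holds for $k\ge0$, and the others for $k\ge1$:

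$$G^Ty^{k+1}=\nabla h(v^k)+\theta\Delta v^{k+1},\tag{4.1}$$

$$\lambda_{\min}(GG^T)\|\Delta y^{k+1}\|^2\le2\theta^2\|\Delta v^{k+1}\|^2+2(\theta+L_h)^2\|\Delta v^k\|^2,\tag{4.2}$$

$$\mathcal L_\rho(\omega^{k+1})-\mathcal L_\rho(u^{k+1},v^k,y^k)\le-\big(\theta-\tfrac{L_h}2\big)\|\Delta v^{k+1}\|^2+\tfrac1\rho\|\Delta y^{k+1}\|^2.\tag{4.3}$$

We keep the Lyapunov sequence of [8] and measure its decrease in a weighted norm:

$$\mathcal E_k:=\mathcal L_\rho(\omega^k)+\tfrac\theta2\|\Delta v^k\|^2,\qquad D_k:=(1+\sigma_k)\|\Delta u^k\|^2+\|\Delta v^k\|^2+\|\Delta y^k\|^2.$$

### 4.2 The Lyapunov Sequence and Convergence Guarantees

**Lemma 4.1** *(Weighted decrease) For $k\ge1$, we have $\mathcal E_k-\mathcal E_{k+1}\ge cD_{k+1}$. Moreover, $\mathcal E_k$ has a finite limit $\mathcal E_*$.*

*Proof* Let $L$ be a Lipschitz constant of $\nabla\varphi$ on a product of balls containing the iterates. Compare $u^{k+1}$ with $u^k$ in (3.2), and then apply either (3.5) or the descent lemma. This gives

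$$\mathcal L_\rho(u^{k+1},v^k,y^k)-\mathcal L_\rho(\omega^k)\le-\tfrac12\max\{\nu,\sigma_{k+1}-L\}\|\Delta u^{k+1}\|^2\le-c(1+\sigma_{k+1})\|\Delta u^{k+1}\|^2.$$

Adding (4.3) and using (4.2) and (3.1), we obtain

$$\mathcal E_k-\mathcal E_{k+1}\ge c(1+\sigma_{k+1})\|\Delta u^{k+1}\|^2+\frac{L_h(\eta^2-4\eta-1)}{8\eta}\big(\|\Delta v^{k+1}\|^2+\|\Delta v^k\|^2\big).$$

The last coefficient is positive, and by (4.2) the last term also controls $\|\Delta y^{k+1}\|^2$. Finally, $\mathcal E_k$ is bounded below because $f$ is bounded below and the run is bounded. □

Write $e_k:=\mathcal E_k-\mathcal E_*$.

**Lemma 4.2** *(Transfer of the exponent) Suppose that (2.1) holds with $\ell=\mathcal E_*$ on a set containing all $(u^k,v^k)$. Then $e_k^{2\tau}\le C(1+\sigma_k)D_k$ for all large $k$.*

*Proof* Let $\hat v:=G^\dagger F(u^k)+\Pi v^k=v^k+\rho^{-1}G^\dagger\Delta y^k$. By (4.1),

$$\|\hat v-v^k\|+\|\nabla h(\hat v)-G^Ty^k\|\le C\sqrt{D_k}.\tag{4.4}$$

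Since $G(\hat v-v^k)=F(u^k)-Gv^k$, it follows that

$$|\Psi(u^k,v^k)-\mathcal E_k|\le|h(\hat v)-h(v^k)-\langle G^Ty^k,\hat v-v^k\rangle|+CD_k\le C_0D_k$$

for some constant $C_0$. Next,

$$\partial\Psi(u^k,v^k)=\big(\partial f(u^k)+\nabla g(u^k)+\nabla F(u^k)^T(G^\dagger)^T\nabla h(\hat v)\big)\times\{\Pi\nabla h(\hat v)\},$$

and optimality in (3.2) gives

$$-\nabla_u\varphi(\omega^{k-1})-\sigma_k\Delta u^k\in\partial f(u^k).\tag{4.5}$$

We have $(G^\dagger)^TG^T=I$, $\Pi G^T=0$ and $\nabla_u\varphi(\omega^k)=\nabla g(u^k)+\nabla F(u^k)^T(y^k+\Delta y^k)$. Hence (4.4), (4.5) and the Lipschitz continuity of $\nabla\varphi$ on bounded sets yield

$$\operatorname{dist}(0,\partial\Psi(u^k,v^k))\le\sigma_k\|\Delta u^k\|+C\sqrt{D_k}\le C\sqrt{(1+\sigma_k)D_k}.$$

Let $k$ be large. If $e_k\le2C_0D_k$, the claim follows from $e_k^{2\tau}\le e_k$. Otherwise $0<e_k/2\le\Psi(u^k,v^k)-\mathcal E_*\le2e_k$, and it follows from (2.1). □

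**Theorem 4.1** *(Convergence without Assumption B) Let Assumption A hold and let $\{\omega^k\}$ be bounded.*

*(i) If (M) is semialgebraic, then $\sum_k\|\Delta u^k\|<\infty$. If $G$ is also square, then $\{\omega^k\}$ converges.*

*(ii) If (M) has exponent $\tau$ along the run and $\sigma_k=O(k^\alpha)$ with $0\le\alpha<2(1-\tau)$, then $\{\omega^k\}$ has finite length and converges to a critical point.*

*(iii) The conclusion of (ii) holds if (M) is semialgebraic and $\sigma_k=O(k^\alpha)$ for every $\alpha>0$.*

*Proof* Lemma 4.2 applies in every case, with $\tau$ supplied by Lemma 2.1 in (i) and (iii). If some $e_k$ vanishes, the run is eventually constant, and its limit is critical by (3.4), (4.1) and (4.5). Assume therefore that all $e_k>0$.

Set $t_k:=1/(1+\sigma_k)\le1$, $T_k:=\sum_{i=1}^kt_i$ and $d:=1/(2\tau-1)>1$. For large $k$, the two lemmas give $e_{k-1}-e_k\ge ct_ke_k^{2\tau}$. We solve this recursion as in [2,10]. If $e_{k-1}\le2e_k$, then

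$$e_k^{1-2\tau}-e_{k-1}^{1-2\tau}\ge(2\tau-1)e_{k-1}^{-2\tau}(e_{k-1}-e_k)\ge ct_k .$$

Otherwise, the left side is at least $(2^{2\tau-1}-1)e_{k-1}^{1-2\tau}\ge ct_k$. Summation gives $e_k\le CT_k^{-d}$.

For $s\in(1/d,1)$, Lemma 4.1 implies

$$\sum_{k\ge j}D_{k+1}e_k^{-s}\le C\int_0^{e_j}t^{-s}\,dt\le CT_j^{-d(1-s)}.\tag{4.6}$$

Since $T_{k+1}\le CT_k$, we also have $\sum_{k\ge j}t_{k+1}e_k^s\le CT_j^{1-ds}$. The Cauchy–Schwarz inequality now gives

$$\sum_{k\ge j}\|\Delta u^{k+1}\|\le\sum_{k\ge j}\sqrt{t_{k+1}D_{k+1}}\le CT_j^{(1-d)/2}.\tag{4.7}$$

Thus $u^k$ has finite length and a limit $\bar u$. As $D_k\to0$, (3.4) gives $Gv^k\to F(\bar u)$. If $G$ is square, then $v^k$ converges, and so does $y^k$ by (4.1). This proves (i).

In (ii), we have $T_k\ge ck^{1-\alpha}$, and the condition on $\alpha$ reads $(1-\alpha)d>1$. Choose $s<1$ with $(1-\alpha)ds>1$. Then $\sum e_k^s<\infty$, so (4.6) and Cauchy–Schwarz give $\sum\sqrt{D_k}<\infty$. Hence $\omega^k$ has finite length and a limit $\bar\omega$.

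By (4.7),

$$\sigma_{k+1}\|u^k-\bar u\|^2\le Ck^{1-(1-\alpha)d}\to0.$$

Comparing $u^{k+1}$ with $\bar u$ in (3.2) therefore gives $\limsup f(u^k)\le f(\bar u)$. By lower semicontinuity, $f(u^k)\to f(\bar u)$, and this value is finite because $\mathcal E_k\le\mathcal E_1$.

Moreover, $\sum t_k(\sigma_k\|\Delta u^k\|)^2\le\sum D_k<\infty$ while $\sum t_k=\infty$. Thus $\sigma_k\Delta u^k\to0$ along a subsequence. Passing to the limit in (4.5), (4.1) and (3.4) shows that $\bar\omega$ is critical. The same argument proves (iii). □

## 5 Sharpness of the Growth Condition

Fix any $L_h>0$, $\eta>2+\sqrt5$ and $\nu>0$.

In our example, $u^k\in\mathbb R^2$ tends to zero, and two potentials act on its direction. A coordinate $z$ of $v$, which also tends to zero, controls their relative weight. Moderate values of $\sigma_k$ let $u^k$ shrink quickly and give control to one potential, while large values give control to the other. Switching at the right angles makes $u^k$ spiral forever. Another coordinate $\xi$ of $v$ follows the direction of $u^k$ and cannot settle.

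### 5.1 The Construction

Let $a>2$ and $\beta\ge1$ be rational, and let $\delta\in(0,1]$. Write $v=(x,z,\xi)\in\mathbb R^2\times\mathbb R\times\mathbb R$, and set $Gv:=x$ and $\zeta:=\delta|z|^\beta$. Define

$$P(x,\xi):=2\|x\|^4-x_1^4+x_2^4-x_1x_2(x_1^2-x_2^2)+\tfrac14\big(\xi\|x\|^2-x_1^2\big)^2,$$

$$Q(x):=2x_1^2+x_2^2,\qquad W(x,\zeta,\xi):=P(x,\xi)+\zeta^2Q(x)+\zeta^4.$$

For $x=r(\cos\psi,\sin\psi)$, we have

$$P=r^4\Big[2-\cos2\psi-\tfrac14\sin4\psi+\tfrac14(\xi-\cos^2\psi)^2\Big]\ge\tfrac34r^4,\qquad Q=r^2(1+\cos^2\psi).$$

With $S:=\sin2\psi$, the angular derivatives are

$$-\frac{\partial_\psi Q}{r^2}=S,\qquad-\frac{\partial_\psi P}{r^4}=A(\psi,\xi):=1-2S-2S^2-\tfrac12(\xi-\cos^2\psi)S.\tag{5.1}$$

For $\xi\in[0,1]$, we have $A\ge1-2S-2S^2-|S|/2$. This lower bound is concave in $S$, and it equals $1/2$ at $S=-1$ and $1/4$ at $S=1/4$. Hence, for $\xi\in[0,1]$,

$$|A|\le4,\qquad A\ge\tfrac14\ \text{ whenever }S\le\tfrac14.\tag{5.2}$$

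Let $\chi\ge0$ be a compactly supported semialgebraic $C^2$ function equal to $1$ on $\{\|v\|\le2\}$, and set

$$h(v):=b\,\chi(v)\,W(x,\delta|z|^\beta,\xi)^{a/4}.\tag{5.3}$$

**Lemma 5.1** *(Properties of $h$) There is $b>0$ such that, for every $\delta\in(0,1]$, the function $h$ is nonnegative and semialgebraic and has an $L_h$-Lipschitz gradient. On $\{\|v\|\le2\}$ it satisfies $\|\nabla h\|\ge c_\delta h^{1-1/(a\beta)}$ for some $c_\delta>0$. It is a polynomial there if $a/4$ and $\beta$ are integers.*

*Proof* The function $V:=W^{a/4}$ is smooth where $(x,\zeta)\neq0$ and homogeneous of degree $a>2$ in $(x,\zeta)$. It is therefore $C^2$. It is also even in $\zeta$, so $\partial_\zeta V=O(|\zeta|)$ on bounded sets.

For $\beta=1$, the composition $V(x,\delta|z|^\beta,\xi)$ equals $V(x,\delta z,\xi)$ and is $C^2$. For $\beta>1$, it is $C^1$, and the only possibly singular term of its Hessian at $z\ne0$ is $\partial_\zeta V\cdot\delta\beta(\beta-1)|z|^{\beta-2}=O(|z|^{2\beta-2})$. All these bounds are uniform in $\delta\le1$ on bounded sets. A small $b$ thus gives the required Lipschitz constant.

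On the ball, Euler's identity reads $ah=\langle x,\nabla_xh\rangle+\beta^{-1}z\,\partial_zh$. Also $\|x\|+|z|\le C_\delta h^{1/(a\beta)}$ there, which gives the gradient inequality. The remaining claims are immediate. □

### 5.2 The Reduced Dynamics

Take $f=g=0$ and $F(u)=\kappa u$ on $\mathbb R^2$, with $\kappa>0$. Put $p^k:=F(u^k)$ and $s_k:=\kappa^2/\sigma_{k+1}$. By (4.1), DAM becomes

$$\begin{aligned}p^{k+1}&=p^k-s_k\big(y^k+\rho(p^k-x^k)\big),\\ y^{k+1}&=y^k+\rho(p^{k+1}-x^{k+1})=\nabla_xh(v^k)+\theta(x^{k+1}-x^k),\\ z_{k+1}&=z_k-\theta^{-1}\partial_zh(v^k),\qquad\xi_{k+1}=\xi_k-\theta^{-1}\partial_\xi h(v^k).\end{aligned}\tag{5.4}$$

We start from $p^0=x^0=(r_0,0)$, $z_0=r_0$, $\xi_0=0$ and $y^0=\nabla_xh(v^0)$.

Write $p^k=r_k(\cos\psi_k,\sin\psi_k)$, with $\psi_0=0$ and $|\psi_{k+1}-\psi_k|\le\pi$. Set

$$\zeta_k:=\delta|z_k|^\beta,\qquad R_k:=r_k+\zeta_k,\qquad S_k:=\sin2\psi_k,\qquad A_k:=A(\psi_k,\xi_k).$$

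With $w_k:=\frac{ab}4W(p^k,\zeta_k,\xi_k)^{a/4-1}$, the strengths of the two potentials are

$$\lambda_k:=s_kw_kr_k^2,\qquad\lambda_k':=s_kw_k\zeta_k^2,\qquad\Lambda_k:=\lambda_k+\lambda_k'.$$

The next lemma shows that the multiplier only slightly perturbs a gradient iteration. Its proof is in Appendix A.

**Lemma 5.2** *(Reduced dynamics) There is $\varepsilon\in(0,1)$ such that the following holds for all $\delta\in(0,1]$, all $r_0\in(0,\varepsilon^{1/(a-2)}]$ and all choices of $s_k\in(0,\varepsilon]$. The sequences $r_k$ and $z_k$ are positive and decreasing, $\xi_k\in[0,1]$, $w_k\asymp R_k^{a-4}$, and*

$$\|x^k-p^k\|+\|y^k\|\le CR_k^{a-2}r_k,\tag{5.5}$$

$$\log\frac{r_k}{r_{k+1}}\asymp\Lambda_k\asymp s_kR_k^{a-2},\qquad\log\frac{z_k}{z_{k+1}}\asymp R_k^{a-2}\frac{\zeta_k^2}{z_k^2},\tag{5.6}$$

$$|\psi_{k+1}-\psi_k-\lambda_kA_k-\lambda_k'S_k|\le\frac{\Lambda_k}{100},\qquad\Lambda_k\le\frac1{500},\tag{5.7}$$

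$$\xi_{k+1}-\xi_k=b_k(\hat\xi_k-\xi_k),\quad\text{where }\ b_k\asymp\frac{\lambda_kr_k^2}{s_k},\quad|\hat\xi_k-\cos^2\psi_k|\le\frac1{100}.\tag{5.8}$$

*The constants do not depend on $\delta$, $r_0$ or $\{s_k\}$.*

We work under the hypotheses of this lemma from now on. In particular, the run is bounded. From (5.2) and (5.7), we obtain

$$|\psi_{k+1}-\psi_k|\le5\Lambda_k\le\tfrac1{100},\tag{5.9}$$

$$\psi_{k+1}-\psi_k\ge\tfrac15\Lambda_k-2\lambda_k'\quad\text{if }S_k\le\tfrac14,\tag{5.10}$$

$$\psi_{k+1}-\psi_k\ge\tfrac1{30}\Lambda_k\quad\text{if }S_k\ge\tfrac1{20}\text{ and either }S_k\le\tfrac14\text{ or }\zeta_k\ge30r_k.\tag{5.11}$$

In the last case of (5.11), we used $\lambda_k\le\Lambda_k/900$.

By (5.6), $z_k^2-z_{k+1}^2\asymp R_k^{a-2}\zeta_k^2$. Consequently, for any $M>0$,

$$\lambda_k'\le CM(z_k^2-z_{k+1}^2)\quad\text{if }s_k\le MR_k^2.\tag{5.12}$$

Also $z_k-z_{k+1}\ge c\delta^az_k^{a\beta-1}$, so $z_k^{2-a\beta}$ increases by at least $c\delta^a$ at each step. Therefore

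$$z_k\to0,\qquad\zeta_k=O\big(k^{-\beta/(a\beta-2)}\big).\tag{5.13}$$

Finally,

$$\sum_ks_k=\infty\quad\Longrightarrow\quad r_k\to0.\tag{5.14}$$

Indeed, if $\inf r_k>0$, then (5.6) gives $\sum s_k\le C\sum\log(r_k/r_{k+1})<\infty$.

### 5.3 Nonconvergence

**Proposition 5.1** *(Ratchet) There is a constant $K$, independent of $\delta$, with the following property. Suppose that*

*(H1) $r_k\to0$;*

*(H2) for some $M>0$, we have $s_k\le M\max\{r_k^2,(k+1)^{-2/a}\}$ whenever $S_k\le1/10$;*

*(H3) if $S_k\ge1/5$ for all large $k$, then $s_k\ge K\zeta_k^2/z_k^2$ for all large $k$.*

*Then $\psi_k\to\infty$, and $\{\xi_k\}$ does not converge.*

*Proof* **Step 1.** We first show that

$$\sum_{k:\,S_k\le1/10}\lambda_k'<\infty.\tag{5.15}$$

The indices with $R_k\ge(k+1)^{-1/a}$ satisfy $s_k\le MR_k^2$, so their contribution is finite by (5.12). The other indices satisfy $s_k\le M(k+1)^{-2/a}$. For them, with $t:=\min\{2,a-2\}$,

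$$\lambda_k'\le Cs_kR_k^{a-2-t}\zeta_k^t\le CM(k+1)^{-1+t/a}\zeta_k^t.$$

This is summable by (5.13), because $\beta/(a\beta-2)>1/a$.

**Step 2.** We show that $\psi_k\to\infty$. Call $\psi$ a *mark* if $\sin2\psi\in\{1/10,1/5\}$. If a mark lies in the closed interval between $\psi_k$ and $\psi_{k+1}$, then (5.9) gives $S_k\in[1/20,1/4]$, and (5.11) gives $\psi_{k+1}>\psi_k$. Marks can thus be crossed only upward.

Suppose that $\psi_k\not\to\infty$. Then $\psi_k$ eventually stays between two consecutive marks. By (H1) and (5.6), $\sum\Lambda_k=\infty$. One of three cases holds for all large $k$.

- If $S_k\le1/10$, then (5.10) and (5.15) give $\psi_k\to\infty$.
- If $1/10\le S_k\le1/5$, then (5.11) gives $\psi_k\to\infty$.
- If $S_k\ge1/5$, then (5.6) shows that $\log(\zeta_k/r_k)$ increases at step $k$ by at least $R_k^{a-2}(cs_k-C\zeta_k^2/z_k^2)$. Take $K:=2C/c$. By (H3), this increase is at least a positive multiple of $\Lambda_k$. Hence $\zeta_k/r_k\to\infty$, and (5.11) gives $\psi_k\to\infty$.

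Each case is a contradiction.

**Step 3.** Suppose that $\xi_k\to\bar\xi$. Let $J:=[\pi/2,2\pi/3]$ if $\bar\xi\ge1/2$, and $J:=[5\pi/6,\pi]$ otherwise. On $J+\pi\mathbb Z$, we have $\sin2\psi\le0$, and $\cos^2\psi-\bar\xi$ has constant sign and modulus at least $1/4$.

For a large integer $j$, let $k_2$ be the first index with $\psi_{k_2}>\max J+j\pi$. Let $I=\{k_1,\dots,k_2-1\}$ be the longest block of indices ending at $k_2-1$ on which $\psi_k\in J+j\pi$. By (5.9),

$$\big|\psi_{k_2}-\psi_{k_1}-\tfrac\pi6\big|\le\tfrac1{100},$$

and $k_1\to\infty$ as $j\to\infty$. Thus $\sum_I\lambda_k'\to0$ by (5.15). For large $j$, (5.9) and (5.10) then give

$$\sum_I\lambda_k\ge\tfrac1{10},\qquad\sum_I\Lambda_k\le3.$$

With $r:=r_{k_1}$, it follows from (5.6) that $cr\le r_k\le r$ on $I$. Here and below, the constants do not depend on $j$.

For $T\ge1$, let $I':=\{k\in I:(k+1)^{-2/a}>Tr^2\}$. Considering separately $\zeta_k\ge r_k$ and $\zeta_k<r_k$ gives $\lambda_k\le\lambda_k'+Cs_kr_k^{a-2}$. Hence, by (H2),

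$$\sum_{I'}\lambda_k\le o(1)+CMr^{a-2}\sum_{1\le i<(Tr^2)^{-a/2}}i^{-2/a}\le o(1)+CMT^{-(a-2)/2}.$$

Fix $T$ so that the right side is at most $1/20$ for all large $j$. On $I\setminus I'$, (H2) gives $s_k\le MTr^2$. Therefore, by (5.8),

$$\sum_Ib_k\ge c\sum_{I\setminus I'}\frac{\lambda_kr_k^2}{s_k}\ge\frac c{MT}.$$

For large $j$, the numbers $\hat\xi_k-\xi_k$ with $k\in I$ have one sign and modulus at least $1/5$. Thus $|\xi_{k_2}-\xi_{k_1}|\ge c/(MT)$ for all large $j$, which contradicts convergence. □

**Theorem 5.1** *(Sharpness) For each of the following specifications, there are a semialgebraic instance of (M), with $n=q=2$, $m=4$, $f=g=0$ and $F$ linear, and a bounded run of DAM satisfying Assumption A for which $\{v^k\}$ does not converge.*

*(i) Given a rational $\tau\in(1/2,1)$, the problem has exponent $\tau$ along the run and $\sigma_k=O(k^{2(1-\tau)})$.*

*(ii) Given a rational $\tau\in(1/2,1)$ and $\alpha>2(1-\tau)$, the problem has exponent $\tau$ along the run, and $\sigma_k=O(k^\alpha)$ is nondecreasing.*

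*(iii) Given $\alpha>0$, the function $h$ is a polynomial on an open ball containing the closure of $\{v^k\}$, and $\sigma_k=O(k^\alpha)$ is nondecreasing.*

*Proof* Take $\kappa^2:=\varepsilon\nu$ and $\sigma_*:=\nu+\rho\kappa^2$. The function $\varphi$ is quadratic in $u$ with Hessian $\rho\kappa^2I$. Hence any parameters $\sigma_k\ge\sigma_*$ satisfy Assumption A, and they give $s_k\le\varepsilon$. Since $\Psi(u,v)=h(\kappa u,z,\xi)\ge0$, Lemma 5.1 shows that the problem has exponent $1-1/(a\beta)$ along the run.

In all three cases, we set

$$\sigma_{k+1}:=\sigma_*(k+1)^{2/a}\qquad\text{if }S_k\le1/10,$$

which gives (H2). The choices below keep $\sigma_*\le\sigma_k\le\sigma_*k^{2/a}$ for all $k\ge1$. As $2/a<1$, (H1) follows from (5.14). It remains to arrange (H3).

For (i), take $a=1/(1-\tau)$ and $\beta=1$, and choose $\delta$ with $K\delta^2\le\kappa^2/\sigma_*$. Set $\sigma_{k+1}:=\sigma_*$ if $S_k>1/10$. Then (H3) holds because $\zeta_k/z_k=\delta$.

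For (ii), take a rational $a$ with $2(1-\tau)<2/a<\min\{\alpha,1\}$, and let $\beta=1/(a(1-\tau))>1$. For (iii), take a multiple $a$ of $4$ with $2/a\le\alpha$, and let $\beta=2$. In both cases, let $\delta=1$ and $\sigma_0=\sigma_*$, and set $\sigma_{k+1}:=\sigma_k$ if $S_k>1/10$. The parameters are then nondecreasing. If $S_k\ge1/5$ for all large $k$, then $s_k$ is eventually constant, while $\zeta_k/z_k=z_k^{\beta-1}\to0$. Thus (H3) holds.

Proposition 5.1 completes the proof. □

## 6 The Backtracking Procedure Under Hölder Data

In Sect. 5, we chose the parameters ourselves. We now modify the problem so that Algorithm 2 is forced to satisfy (H1)–(H3). The domain of $f$ consists of a plane and a nearby sheet lying over a sector. Long steps land on the sheet and fail the descent test, so the parameter must become large in that sector.

Let $\gamma\in(0,1)$ be rational, and let $\nu,\mu,\sigma_0$ be given. Choose a multiple $a$ of $4$ with

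$$(a+2)(1+\gamma)<2a-2.\tag{6.1}$$

Keep $G$ and $h$ from Sect. 5.1, with $\beta=2$ and $\delta=1$, and set $\kappa^2:=\varepsilon\sigma_0$. For $u\in\mathbb R^3$, define

$$F(u):=\kappa(u_1,u_2),\qquad g(u):=|u_3|^{1+\gamma}-u_3\|F(u)\|^a.$$

Let $\mathcal K:=\{p\in\mathbb R^2:\|p\|\le1,\ 2p_1p_2\le\frac3{20}\|p\|^2\}$, and let $f$ be the indicator function of the closed set

$$X:=\{u:u_3=0\}\cup\{u:F(u)\in\mathcal K,\ u_3=\|F(u)\|^{a+2}\}.$$

These data are semialgebraic. They satisfy the assumptions of Sect. 2, except that $\nabla g$ is only locally $\gamma$-Hölder.

We need one more estimate for the recursion (5.4).

**Lemma 6.1** *(Comparison of scales) Suppose that $s_j\le Mr_j^2$ for every $j<k$ with $S_j\le1/10$. Then $\zeta_k\le C_Mr_k$, where $C_M$ does not depend on $k$, $r_0$ or $\{s_j\}$.*

*Proof* Consider

$$U_j:=\log(\zeta_j/r_j)+C_1\cos2\psi_j+C_2z_j^2.$$

By (5.6), the first term increases by at most $C\Lambda_j$ at step $j$. The last term decreases. Let $j<k$, and suppose first that $\zeta_j\ge30r_j$.

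If $S_j>1/10$, then $\sin2\psi\ge2/25$ between $\psi_j$ and $\psi_{j+1}$. By (5.11), $\cos2\psi_j$ decreases by at least $\Lambda_j/200$. Fixing $C_1$ large gives $U_{j+1}\le U_j$.

If $S_j\le1/10$, then $\Lambda_j\le2\lambda_j'\le CM(z_j^2-z_{j+1}^2)$ by (5.12). In view of (5.9), fixing $C_2$ large again gives $U_{j+1}\le U_j$.

If instead $\zeta_j<30r_j$, then $U_{j+1}\le\log30+C+C_1+C_2$. This bound also holds for $U_0$, since $\zeta_0\le r_0$. By induction it holds for $U_k$, which proves the claim. □

**Theorem 6.1** *(Hölder continuity does not suffice) For the instance above, there is a starting point with the following property. For every admissible choice of the initial trial values and of the minimizers in (3.2), each call of Algorithm 2 terminates, the iterates and trial points of DAM are bounded, and $\{v^k\}$ does not converge.*

*Proof* Start as in Sect. 5.2, with $u_3^0=0$ and with $r_0$ small. The constants in this proof do not depend on $r_0$, $k$ or the choices made by the procedure.

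We prove by induction that each iteration $k$ terminates, gives $u_3^{k+1}=0$, follows (5.4) with $s_k\le\varepsilon$, and satisfies

$$s_k\le\kappa^2r_k^2\qquad\text{if }S_k\le1/10.\tag{6.2}$$

Assume this for the iterations before $k$. Lemmas 5.2 and 6.1 apply to that part of the run, so $R_k\le Cr_k$. Since $u_3^k=0$,

$$\nabla_u\varphi(\omega^k)=\Big(\kappa\big(y^k+\rho(p^k-x^k)\big),\,-r_k^a\Big),$$

and (5.5) bounds its norm by $Cr_k^{a-1}$.

For a trial value $\sigma\ge\sigma_0$, the trial point $u^+$ is a projection of $\hat u:=u^k-\sigma^{-1}\nabla_u\varphi(\omega^k)$ onto $X$. As $u^k\in X$,

$$\|u^+-u^k\|\le2\|\hat u-u^k\|\le Cr_k^{a-1}/\sigma.\tag{6.3}$$

For small $r_0$, both $F(\hat u)$ and $F(u^+)$ therefore lie within $r_k/100$ of $p^k$. Their values of $\sin2\psi$ differ from $S_k$ by less than $1/20$. The left side of (3.5) equals

$$\tfrac\rho2\|F(u^+)-p^k\|^2+|u_3^+|^{1+\gamma}-u_3^+\big(\|F(u^+)\|^a-r_k^a\big).\tag{6.4}$$

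*Trial points off the plane are rejected.* If $u_3^+\ne0$, then $u_3^+\asymp r_k^{a+2}$. Expression (6.4) is then at least $cr_k^{(a+2)(1+\gamma)}-Cr_k^{2a+2}$. By (6.3), the right side of (3.5) is at most $Cr_k^{2a-2}$. For small $r_0$, the test fails by (6.1).

*The loop terminates.* If $u_3^+=0$, then $u^+=(\hat u_1,\hat u_2,0)$, and (6.4) shows that the test is passed whenever $\sigma\ge\sigma_*:=\nu+\rho\kappa^2$. By (6.3), $u_3^+\neq0$ is impossible once $\sigma\ge C_3r_k^{-3}$, for a suitable constant $C_3$. Thus

$$\text{every trial value }\ \sigma\ge\max\{\sigma_*,C_3r_k^{-3}\}\ \text{ is accepted}.\tag{6.5}$$

The accepted point lies in the plane, so the iteration follows (5.4), with $s_k\le\kappa^2/\sigma_0=\varepsilon$.

*The parameter is large if $S_k\le1/10$.* For the accepted value, we have $F(\hat u)=p^{k+1}\in\mathcal K$. Hence $(\hat u_1,\hat u_2,r_{k+1}^{a+2})\in X$. This point is no closer to $\hat u$ than $(\hat u_1,\hat u_2,0)$ is. Therefore

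$$\frac{2r_k^a}{\sigma_{k+1}}=2\hat u_3\le r_{k+1}^{a+2}\le r_k^{a+2},$$

which gives (6.2) and completes the induction.

Boundedness follows from Lemma 5.2 and (6.3), and (H2) follows from (6.2). If $\inf r_k>0$, then (6.5) and the rule $\sigma\in[\sigma_0,\sigma_k]$ for the first trial value keep $\sigma_k$ bounded. This contradicts (5.14), so (H1) holds.

Finally, if $S_k\ge1/5$, then $F(u^+)\notin\mathcal K$ for every trial point. All trial points then lie in the plane, and $\sigma_{k+1}\le\max\{\sigma_k,\mu\sigma_*\}$. If this happens for all large $k$, then $\inf s_k>0$, while $\zeta_k/z_k=z_k\to0$. Thus (H3) holds, and Proposition 5.1 applies. □

**Remark 6.1** Local Hölder continuity with one exponent implies it for all smaller exponents, so Theorem 6.1 covers every real $\gamma\in(0,1)$. It includes both the nondecreasing rule, which starts each search from $\sigma_k$, and the resetting rule, which starts from $\sigma_0$.

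## 7 Implication to the Proximal Gradient Method

With $F=0$, $G=1$, $h=0$ and $v^0=y^0=0$, DAM is the proximal gradient method for $f+g$. By Theorem 4.1(i), a bounded run satisfying Assumption A on a semialgebraic problem then converges, whatever the growth of $\sigma_k$. The threshold $2(1-\tau)$ still governs whether the limit must be critical.

Below the threshold, Theorem 4.1(ii) gives criticality without assuming that $f(u^k)\to f(\bar u)$ along a subsequence, as is done in [10, Theorem 1]. At the threshold, criticality can fail.

**Example 7.1** (A noncritical limit) Let $\tau\in(1/2,1)$ be rational. Set $a:=1/(1-\tau)$, $c_0:=\frac13(\frac12-\frac1a)$, $g=0$ and

$$f(u):=\begin{cases}c_0+u^a/a,&u>0,\\ c_0\max\{u,-1\},&u\le0.\end{cases}$$

This function is lsc, semialgebraic and bounded below. It has exponent $\tau$ on $(-1/2,2)$. Indeed, $f'=(a(f-c_0))^\tau$ for $u>0$, which handles the levels $\ell\ge c_0$. All subgradients on $(-1/2,0]$ are at least $c_0$, which handles the levels $\ell<c_0$.

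Let $u^k:=(k+1)^{-1/a}$ and $\sigma_k:=(u^k)^{a-1}/(u^{k-1}-u^k)$. The mean value theorem gives

$$k^{2/a}\le\sigma_k\le a(k+1)^{2/a}.$$

Thus $\sigma_k\asymp k^{2(1-\tau)}$, and Assumption A holds with $\nu=1$.

On $(0,\infty)$, the function $f+\frac{\sigma_k}2(\cdot-u^{k-1})^2$ is strictly convex and is minimized at $u^k$, with value at most $c_0+1/a$. On $(-\infty,0]$, it is at least $1/2-c_0>c_0+1/a$. Hence $\{u^k\}$ is the proximal gradient sequence. It converges to $0$, but $0\notin\partial f(0)=[c_0,\infty)$, even though $\sum1/\sigma_k=\infty$.

## 8 Concluding Remarks

In the global convergence theorem for DAM, Assumption B can be replaced by $\sigma_k=O(k^\alpha)$ for every $\alpha>0$, but not by this bound for any single $\alpha>0$. For a given rational exponent $\tau\in(1/2,1)$, the admissible powers are exactly $\alpha<2(1-\tau)$. With backtracking, local Lipschitz continuity of $\nabla g$ cannot be replaced by local Hölder continuity of any order below one.

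Two questions are not settled here. The parameters in Theorem 5.1 switch between regimes, so that theorem does not address the regular schedule $\sigma_k=k^\alpha$. Theorem 6.1 uses a nonconvex $f$, and we do not know whether it has an analogue with $f$ convex.

## Appendix A: Proof of Lemma 5.2

The constants below do not depend on $\varepsilon,\delta,r_0,k$ or $\{s_k\}$. We decrease $\varepsilon$ finitely many times. Set

$$m_k:=R_k^{a-2}r_k,\quad d^k:=\rho(p^k-x^k),\quad\ell^k:=y^k-\nabla_xh(v^k),\quad N_k:=2\|\ell^k\|+\|d^k\|.$$

We prove by induction that

$$0<r_k\le r_0,\qquad0<z_k\le r_0,\qquad\xi_k\in[0,1],\qquad N_k\le\sqrt\varepsilon\,m_k,\tag{A.1}$$

and obtain the other assertions along the way. Since $N_0=0$, (A.1) holds for $k=0$.

Assume (A.1). Then $R_k^{a-2}\le C\varepsilon$ and $\|x^k-p^k\|\le C\varepsilon r_k$. Hence $v^k$ belongs to the convex set

$$B_k:=\{(x,z,\xi):\ \|x-p^k\|\le r_k/2,\ \ z_k/2\le z\le z_k,\ \ 0\le\xi\le1\}.$$

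On $B_k$, we have $\chi=1$ and $W\asymp R_k^4$. With $w:=\frac{ab}4W^{a/4-1}\asymp R_k^{a-4}$,

$$\nabla_xh=w(\nabla_xP+\zeta^2\nabla Q),\qquad\partial_zh=\frac{\beta w\zeta^2(2Q+4\zeta^2)}z,\qquad\partial_\xi h=\frac{w\|x\|^4}2\Big(\xi-\frac{x_1^2}{\|x\|^2}\Big).\tag{A.2}$$

Differentiating the first formula, and using $z\partial_z=\beta\zeta\partial_\zeta$, gives on $B_k$

$$\|\nabla_xh\|+z_k\|\partial_z\nabla_xh\|+\|\partial_\xi\nabla_xh\|\le Cm_k,\qquad\|\nabla_x^2h\|\le CR_k^{a-2}\le C\varepsilon.\tag{A.3}$$

Together with (A.1), this proves (5.5).

**The $z$- and $\xi$-updates.** By (A.2) and $\zeta_k\le z_k$,

$$\frac{z_k-z_{k+1}}{z_k}\asymp R_k^{a-2}\frac{\zeta_k^2}{z_k^2}\le C\varepsilon.$$

This gives $z_k/2\le z_{k+1}<z_k$ and the second part of (5.6). Relation (5.8) holds with

$$\hat\xi_k:=\frac{(x_1^k)^2}{\|x^k\|^2}=\cos^2\psi_k+O(\varepsilon),\qquad b_k:=\frac{w(v^k)\|x^k\|^4}{2\theta}\asymp w_kr_k^4\le C\varepsilon.$$

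Thus $\xi_{k+1}$ is a convex combination of $\xi_k$ and $\hat\xi_k$, and it lies in $[0,1]$.

**The $p$-update.** By (5.4), (A.1) and (A.3),

$$\Delta p^{k+1}=-s_k\big(\nabla_xh(v^k)+\ell^k+d^k\big)=-s_k\nabla_xh(p^k,z_k,\xi_k)+O(\sqrt\varepsilon\,s_km_k).$$

Here $s_km_k\asymp\Lambda_kr_k$ and $\Lambda_k\asymp s_kR_k^{a-2}\le C\varepsilon^2$. By Euler's identity, the radial component of the leading term is

$$-s_kw_k\big(4P(p^k,\xi_k)+2\zeta_k^2Q(p^k)\big)/r_k,$$

which is negative and has modulus $\asymp\Lambda_kr_k$. By (5.1), its angular component is $r_k(\lambda_kA_k+\lambda_k'S_k)$.

Identify $\mathbb R^2$ with $\mathbb C$. Then $\log(p^{k+1}/p^k)=\Delta p^{k+1}/p^k+O(\Lambda_k^2)$. Taking real and imaginary parts proves $0<r_{k+1}<r_k$, the first part of (5.6), and (5.7), for small $\varepsilon$. We also obtain

$$\|\Delta p^{k+1}\|\le C\varepsilon m_k,\qquad m_{k+1}\ge(1-C\varepsilon)m_k.\tag{A.4}$$

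**The multiplier update.** Since $GG^T=I$, (3.1) gives $t:=\theta/\rho<1/8$. From (5.4),

$$d^{k+1}=\Delta y^{k+1}=-\ell^k+\theta\Delta x^{k+1},\qquad\Delta x^{k+1}=\Delta p^{k+1}-\rho^{-1}(d^{k+1}-d^k).$$

With $H:=\nabla_xh(v^{k+1})-\nabla_xh(v^k)$, we have $\ell^{k+1}=\ell^k+d^{k+1}-H$. Solving these relations gives

$$d^{k+1}=\frac{-\ell^k+td^k+\theta\Delta p^{k+1}}{1+t},\qquad\ell^{k+1}=\frac{t(\ell^k+d^k)+\theta\Delta p^{k+1}}{1+t}-H.$$

In particular, $\|\Delta x^{k+1}\|\le Cm_k\le C\varepsilon r_k$, so $v^{k+1}\in B_k$. By (A.3),

$$\|H\|\le C\varepsilon\|\Delta x^{k+1}\|+Cm_k\Big(\frac{z_k-z_{k+1}}{z_k}+|\xi_{k+1}-\xi_k|\Big)\le C\varepsilon m_k.$$

Combining these estimates with (A.4), we get, for small $\varepsilon$,

$$N_{k+1}\le(1+2t)\|\ell^k\|+3t\|d^k\|+C\varepsilon m_k\le\big(\tfrac58\sqrt\varepsilon+C\varepsilon\big)m_k\le\sqrt\varepsilon\,m_{k+1}.$$

This completes the induction. □
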